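# The exact gain of the preconditioned generalized Gauss-Seidel method for absolute value equations on grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the preconditioner $P_\beta=D+\beta F$ accelerates the generalized Gauss-Seidel (GGS) method for the absolute value equation $Ax-|x|=b$ on lexicographically ordered grids. If $A-I$ comes from a symmetric, diagonally dominant, constant-coefficient stencil with positive centre, the preconditioned method (PGGS) converges for all $0\le\beta\le2$, all $b$ and all initial guesses. For the standard discretization of $-\Delta u+cu-|u|=f$, $c\ge1$, on a cube of dimension $d\ge2$, we compare the asymptotic rates of the two methods at solutions without zero components. As the mesh is refined, their ratio tends to $2d(2+\beta)/(4d-(d+1)\beta)$ for $0\le\beta\le2$. For every fixed $\beta>2$, the PGGS method is exponentially slow or unstable. The best fixed $\beta\ge0$ is therefore $2$, and its gain is $4d/(d-1)$, which equals $8$ in the plane.

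**Keywords:** Absolute value equation, Gauss-Seidel iteration, Preconditioning, Optimal parameter, Rate of convergence.

**AMS Subject Classification:** 65F10, 65H10, 65N22.

## 1 Introduction

The absolute value equation (AVE)
$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n,\tag{1}$$
is closely related to the linear complementarity problem [10]; a survey is given in [5]. Write $A=D-E-F$, with $D$ diagonal, $E$ strictly lower triangular and $F$ strictly upper triangular. Edalatpour, Hezari and Salkuyeh [2] introduced the generalized Gauss-Seidel (GGS) method
$$(D-E)x^{(k+1)}-|x^{(k+1)}|=Fx^{(k)}+b.\tag{2}$$
They also introduced the PGGS method, in which (1) is multiplied by $P_\beta=D+\beta F$ before it is split. They proved its convergence for Z-matrices under a norm condition, with $\beta$ below an unspecified threshold, and left the theoretical comparison of the two methods open. Luo et al. [8] extended (2), without preconditioning, to the equation $Ax-B|x|=b$. For symmetric $A$, Noor et al. [11] turned (1) into a minimization problem, and Luo et al. [9] analyzed a block coordinate descent method for it when $A-I$ is positive definite.

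The preconditioner is due to Kotakemori, Niki and Okamoto [7]. For linear systems with a diagonally dominant Z-matrix, they gave a range of $\beta$ in which diagonal dominance is preserved, and Kohno and Niki [6] proved a comparison theorem within that range. These results do not give the size of the gain. Moreover, for the discrete Laplacian the interior rows of $P_\beta A$ lose diagonal dominance as soon as $\beta>1$.

Our starting point is a regularity in Table 4 of [2]. For one test problem the experimentally optimal parameter settles at $1.5$, and the ratios of the GGS and PGGS iteration counts are
$$2425/298=8.14,\qquad 5367/666=8.06,\qquad 9462/1178=8.03 .$$
Why $8$, and can another parameter do better on fine grids?

For the model problem of the abstract, we prove that the ratio of the rates at solutions without zero components tends to
$$\frac{2d(2+\beta)}{4d-(d+1)\beta}\qquad(0\le\beta\le2).\tag{3}$$
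For each fixed $\beta>2$, the PGGS rate is exponentially small or negative. Thus the optimum lies exactly at the edge of the useful interval. We prove an analogue of (3) for general stencils of Z-type containing the nearest neighbours. We also treat the test problem above, whose scaling moves the critical parameter to $3/2$.

Formula (3) is what Garabedian's formal analysis of smooth errors [3] would suggest. The difficulty is to show that no other mode interferes up to and including the critical parameter, and that one does beyond it. Our energy argument follows the pattern of the Ostrowski-Reich theorem [12].

Section 2 collects notation and known lemmas. Global convergence is proved in Section 3, and the gain is computed in Section 4. Section 5 treats larger parameters. Section 6 returns to the experiments of [2], and Section 7 concludes.

## 2 Preliminaries

We use the Euclidean norm. The signs $\succeq$ and $\ge$ refer to the semidefinite and the entrywise order, and $D(x)=\operatorname{diag}(\operatorname{sign}x)$. Until Section 6, $A$ is symmetric and $D=aI$ with $a>1$.

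Write $FE=\bar D+S+S^T$, with $\bar D$ diagonal and $S$ strictly lower triangular. For $\beta\ge0$ put
$$t=\beta/a,\qquad P=I+tF,\qquad M=aI-E-t(\bar D+S).$$
Then $P_\beta=aP$, and $M$ is the lower triangular part of $PA$. The PGGS method is
$$Mx^{(k+1)}-|x^{(k+1)}|=(M-PA)x^{(k)}+tF|x^{(k)}|+Pb.$$
(The term in $F|x^{(k)}|$ has a misprinted sign in [2, Eq. (21)]; compare [5].) Equivalently, one sweep $x\mapsto x^+$ satisfies
$$M(x^+-x)-(|x^+|-|x|)=-Pg(x),\qquad g(x)=Ax-|x|-b.\tag{4}$$
We call the sweep *well defined* if all diagonal entries of $M$ exceed $1$ in modulus. Forward substitution then determines $x^+$ as a continuous function of $x$. The choice $\beta=0$ gives the GGS method.

**Definition 1.** Let $x^*$ be a solution of (1) without zero components. Near $x^*$ the sweep is affine, with matrix
$$T_\beta=I-(M-D(x^*))^{-1}P\,(A-D(x^*)).$$
The *asymptotic rate* at $x^*$ is $R_\beta=-\ln\rho(T_\beta)$, and the *gain* is $R_\beta/R_0$.

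**Definition 2.** Let $\Omega\subset\mathbb Z^d$ be finite and lexicographically ordered, and let $\mathcal J$ be a finite set of lexicographically positive vectors. Put $(Z_jv)(p)=v(p+j)$ for $p\in\Omega$, where $v$ is extended by zero. A *stencil matrix* is
$$A=aI-s(U+U^T),\qquad U=\sum_{j\in\mathcal J}w_jZ_j,\qquad \sum_j|w_j|=1,\quad s>0.$$
We write $\psi=\sum_jw_j^2$ and $\tau=ts=\beta s/a$.

For a stencil matrix we have $F=sU$ and
$$\bar D=s^2\sum_jw_j^2Z_jZ_j^T,\qquad S=s^2\sum_{j<k}w_jw_kZ_jZ_k^T.\tag{5}$$
For a real matrix $Z$ with $\|Z\|\le1$ and a complex vector $v$, expanding the squares gives
$$\max\{\|v\pm Zv\|^2,\ \|v\pm Z^Tv\|^2\}\le2\operatorname{Re}v^*(I\pm Z)v.\tag{6}$$
We shall need three known results.

**Lemma 1.** [9, 11] *The function $\Phi(x)=x^TAx-x^T|x|-2b^Tx$ has gradient $2g(x)$. If $A-I\succ0$, then $\Phi$ is strongly convex, and its minimizer is the unique solution of (1).*

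**Lemma 2.** [1] *Let $B_0$ be Hermitian. The eigenvalues of $B_0+B$ lie in the union of the closed discs of radius $\|B\|$ about the eigenvalues of $B_0$. By continuity, each connected component of this union contains an eigenvalue of $B_0+B$.*

**Lemma 3.** [4] *A discrete harmonic function of polynomial growth on $\mathbb Z^d$ is a polynomial.*

## 3 Global convergence of the PGGS method

We begin with an identity that is also used in the next section.

**Lemma 4.** *Let $C$ be diagonal, $J=C-E-F$ and $M_C=C-E-t(\bar D+S)$. Then*
$$H(C):=M_CP^T+PM_C^T-PJP^T=C-t\bar D+tFE-t^2FCE+t^2(FS+S^TE).$$

*Proof.* We have $M_C-PJ=F-tFC+tS^T+tF^2$. Hence
$$H(C)=\big(C-E-t(\bar D+S)\big)(I+tE)+(I+tF)(E-tCE+tS+tE^2).$$
Expand the products and use $FE^2-(\bar D+S)E=S^TE$. □

**Theorem 1.** *Suppose that the sweep is well defined, that $A-I\succ0$, and that*
$$H_*=(a-1)I-t\bar D+\big(t-(a+1)t^2\big)FE+t^2(FS+S^TE)$$
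*is positive definite. Then the PGGS method converges R-linearly to the unique solution of (1), for every $b$ and every initial guess.*

*Proof.* Put $\delta=x^+-x$, $y=P^{-T}\delta$ and $\eta=\delta-y=tEy$. Let $\sigma_i(\theta)=\operatorname{sign}(x_i+\theta\delta_i)$. Then $|x_i^+|-|x_i|=\delta_i\int_0^1\sigma_i\,d\theta$, and
$$\Phi(x^+)-\Phi(x)=2g(x)^T\delta+\delta^TA\delta-2\sum_i\delta_i^2\int_0^1(1-\theta)\sigma_i\,d\theta .$$
Substituting (4) into $g(x)^T\delta=(Pg(x))^Ty$, we obtain
$$\Phi(x)-\Phi(x^+)=y^TH(aI)y-\sum_i\int_0^1\sigma_i(\theta)\,\frac{d}{d\theta}(\eta_i-\theta\delta_i)^2\,d\theta .$$
The function $(\eta_i-\theta\delta_i)^2$ is convex and nonnegative, with end values $\eta_i^2$ and $y_i^2$. Its total variation is therefore at most $\eta_i^2+y_i^2$. Hence
$$\Phi(x)-\Phi(x^+)\ge y^T\big(H(aI)-I-t^2FE\big)y=y^TH_*y .$$
By (4), $\|g(x)\|\le\|P^{-1}\|(\|M\|+1)\|P\|\,\|y\|$. By strong convexity, $\|g(x)\|^2$ is at least a fixed positive multiple of $\Phi(x)-\min\Phi$. Thus $\Phi-\min\Phi$ decreases geometrically, and strong convexity gives the assertion. □

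For stencil matrices the hypotheses hold on an explicit interval.

**Theorem 2.** *Let $A$ be a stencil matrix with $a-1\ge2s$, and let $0\le\beta\le2$. Then the sweep is well defined, and the PGGS method converges R-linearly to the unique solution of (1), for every $b$ and every initial guess.*

*Proof.* Each $Z_j$ is a nilpotent contraction, so (6) gives $|v^TZ_jv|<\|v\|^2$ for real $v\ne0$. Hence $A-I\succ0$. Next, $\tau\le(a-1)/a<1$, and so
$$s\tau<a-1,\qquad (a+1)\tau^2<a-1.\tag{7}$$
By (5), $\|\bar D\|\le s^2\psi$ and $\|S\|\le s^2(1-\psi)/2$. The diagonal entries of $M$ are thus at least $a-s\tau>1$, and
$$\begin{aligned}
\lambda_{\min}(H_*)&\ge a-1-s\tau\psi-\max\{(a+1)\tau^2-s\tau,\,0\}-s\tau^2(1-\psi)\\
&\ge a-1-\max\{(a+1)\tau^2,\,s\tau\}>0 .
\end{aligned}$$
Theorem 1 now applies. □

## 4 Comparison of the PGGS and GGS methods

From now on $\Omega=\{1,\dots,m\}^d$, $d\ge2$, and $h=1/(m+1)$. We fix $\mathcal J$ and the weights. We assume that all $w_j$ are positive and that $\mathcal J$ contains the unit vectors $e_1,\dots,e_d$. In particular $\psi<1$.

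Put $C=(aI-D(x^*))/s$. After division by $s$,
$$T_\beta=I-\hat M^{-1}PL,$$
where
$$L=C-U-U^T,\qquad P=I+\tau U,\qquad \hat M=C-U^T-\tau\sum_{j\le k}w_jw_kZ_jZ_k^T .$$
Let $\alpha=\lambda_{\min}(L)$. In this section we assume that there are numbers $c_\pm$ and a constant $\nu$ such that
$$c_-I\preceq C\preceq c_+I,\qquad 2\le c_-\le c_+\le\nu,\qquad \tau^2c_+\le c_-,\qquad \alpha\le\nu h^2 .\tag{8}$$
These conditions imply $\tau\le1$. The last one selects the problems on which the GGS method is slow. Under the hypotheses of Theorem 2, the choice $c_\pm=(a\pm1)/s$ satisfies $c_-\ge2$ and, by (7), $\tau^2c_+\le c_-$, whatever the signs of $x^*$.

All implied constants depend only on $d$, the stencil and $\nu$. Define
$$\kappa=\kappa(\tau)=\frac{1+\tau}{1-\tau(1+\psi)/2},\qquad K=(I-T_\beta)^{-1}=L^{-1}P^{-1}\hat M .$$
An eigenvalue $\lambda$ of $T_\beta$ corresponds to the eigenvalue $\zeta=1/(1-\lambda)$ of $K$, and
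$$1-|\lambda|^2=(2\operatorname{Re}\zeta-1)/|\zeta|^2 .\tag{9}$$
We also fix a linear function $\ell$ with $\ell(j)\ge1$ for all $j\in\mathcal J$. It exists because $\mathcal J$ is finite and lexicographically positive.

**Lemma 5.** *Under (8), $\alpha$ is of exact order $h^2$, and every eigenvalue $\zeta$ of $K$ satisfies*
$$\operatorname{Im}\zeta=O(h^{-1}),\qquad \operatorname{Re}\zeta\le(\kappa\alpha)^{-1}+O(h^{-1}).$$
*Moreover, some eigenvalue equals $(\kappa\alpha)^{-1}+O(h^{-1})$.*

*Proof.* We have
$$v^*Lv=v^*(C-2I)v+2\sum_jw_j\operatorname{Re}v^*(I-Z_j)v,\tag{10}$$
and all terms on the right are nonnegative. Thus $L$ dominates a fixed positive multiple of the $(2d+1)$-point Laplacian, whose eigenvalues are
$$\sum_k4\sin^2(i_k\pi h/2)\ge4h^2\sum_ki_k^2,\qquad 1\le i_k\le m.$$
Hence $\alpha^{-1}=O(h^{-2})$, and only $O(1)$ eigenvalues of $L$ lie below $2\alpha$.

By (6) and (10), the vectors $(C-2I)v$, $v-Z_jv$ and $v-Z_j^Tv$ have norm $O(\|L^{1/2}v\|)$. By telescoping, so does $v-Z_jZ_k^Tv$. Since $\sum_{j\le k}w_jw_k=(1+\psi)/2$, the expression $\hat M-\kappa^{-1}P$ vanishes when $C$ is replaced by $2$ and every shift by $1$. Therefore
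$$\|(\hat M-\kappa^{-1}P)L^{-1/2}\|=O(1),\qquad \|L^{-1/2}(I-U)\|=O(1).$$
Each shift $j$ increases $\ell$ by at least $1$, so $U^k=0$ for some $k=O(m)$. Hence $\|P^{-1}\|=O(h^{-1})$. The identity $(1+\tau)P^{-1}=I+\tau(I-U)P^{-1}$ then gives $\|L^{-1/2}P^{-1}\|=O(h^{-1})$. It follows that
$$L^{1/2}KL^{-1/2}=\kappa^{-1}L^{-1}+B,\qquad B=L^{-1/2}P^{-1}(\hat M-\kappa^{-1}P)L^{-1/2},\qquad\|B\|=O(h^{-1}).$$
Lemma 2 yields the first two estimates. Only $O(1)$ of the discs have their centre beyond $(2\kappa\alpha)^{-1}$, a number of order $h^{-2}$. The component containing $(\kappa\alpha)^{-1}$ therefore has diameter $O(h^{-1})$, and it contains an eigenvalue. □

The next lemma gives a lower bound that remains uniform at $\tau=1$.

**Lemma 6.** *Under (8), the matrix $Q=P^{-1}\hat M$ satisfies $Q+Q^T-L\succeq c_0I$ for a constant $c_0>0$.*

*Proof.* Let $H=P(Q+Q^T-L)P^T$. We must show that $\|P^Ty\|^2=O(y^*Hy)$ for unit vectors $y$. Put
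$$\omega=\|U^Ty\|^2,\qquad \Theta=2\sum_i\sum_{j<k}w_iw_jw_k\big(1+\operatorname{Re}y^*Z_iZ_jZ_k^Ty\big).$$
Lemma 4, with $(U,\tau)$ in place of $(F,t)$, gives
$$\begin{aligned}
y^*Hy&\ge c_--\tau\psi+\tau\omega-\tau^2c_+\omega+\tau^2\big(\Theta-(1-\psi)\big)\\
&=(c_--\tau)(1-\omega)+(c_--\tau^2c_+)\omega+\tau(1-\tau)(1-\psi)+\tau^2\Theta .
\end{aligned}$$
The last four terms are nonnegative. If $\tau^2\le1/\nu$, the first two add up to at least $1$, and we are done. Otherwise put $\varepsilon^2=y^*Hy$. Then $1-\omega$, $1-\tau$ and $\Theta$ are all $O(\varepsilon^2)$.

Fix $j<k$ in $\mathcal J$ and let $Y=Z_kZ_jZ_k^T$. Extend vectors by zero, and let $V$ be the unitary shift by $j$ on $\ell^2(\mathbb Z^d)$. At each point, $Yy$ equals either $Vy$ or $0$, so $\|Vy-Yy\|^2=1-\|Yy\|^2$. Hence
$$\|y+Vy\|^2\le2\|y+Yy\|^2+2(1-\|Yy\|^2)=4(1+\operatorname{Re}y^*Yy)=O(\varepsilon^2).$$
Applying $V^{-1}$ and restricting to $\Omega$, we get $\|y+Z_j^Ty\|=O(\varepsilon)$. Also,
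$$\sum_iw_i\|Z_i^Ty-U^Ty\|^2=\sum_iw_i\|Z_i^Ty\|^2-\omega\le1-\omega .$$
Thus $\|y+U^Ty\|=O(\varepsilon)$, and $\|P^Ty\|\le1-\tau+\|y+U^Ty\|=O(\varepsilon)$. □

We can now compare the two methods.

**Theorem 3.** *Under (8), as $h\to0$,*
$$\rho(T_\beta)=1-\kappa(\tau)\,\alpha+O(h^3),\qquad R_\beta/R_0=\kappa(\tau)+O(h).$$

*Proof.* The last assertion of Lemma 5 gives $1-\rho(T_\beta)\le\kappa\alpha+O(h^3)$. For the reverse inequality, let $T_\beta v=\lambda v$ with $\|v\|=1$ and $|\lambda|=\rho(T_\beta)$. Put $\mu=1-\lambda$, $\zeta=1/\mu$ and $X=\operatorname{Re}\zeta$. Since $Qv=\zeta Lv$, Lemma 6 yields
$$(2X-1)\,v^*Lv\ge c_0 .\tag{11}$$
As $\|L\|=O(1)$, the number $2X-1$ is bounded away from zero. We already know that $1-|\lambda|^2=O(h^2)$. So (9) and Lemma 5 give
$$\mu=O(h),\qquad X=O(h^2|\zeta|^2)=O(h^2X^2+1).$$
Consequently, either $1/X=O(h^2)$ or $X=O(1)$. In the first case, (9) and Lemma 5 give
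$$1-|\lambda|^2=\frac2X\big(1+O(h^2)\big)\ge2\kappa\alpha-O(h^3),$$
which is the required inequality. We show that the second case is impossible for small $h$.

Suppose that $X=O(1)$. Then $\operatorname{Re}\mu=X|\mu|^2=O(h^2)$. By (11), the norm of $r=Lv$ is bounded above and away from zero. Since $Pr=\mu\hat Mv$,
$$(1-\tau)\|r\|^2+\tau\sum_jw_j\operatorname{Re}r^*(I+Z_j)r=\operatorname{Re}r^*Pr=O(h).$$
Thus $1-\tau=O(h)$, and by (6) the vectors $r+Z_jr$ and $r+Z_j^Tr$ are $O(h^{1/2})$. Moreover, $c_+\le c_-/\tau^2$ and $c_--2\le\alpha$, so $C=2I+O(h)$.

Let $\chi$ be the diagonal matrix with entries $\chi(p)=h(\ell(p)-\min_\Omega\ell+1)$. These satisfy $h\le\chi(p)=O(1)$ and $\chi(p)\le\chi(p+j)-h$. Therefore
$$|r^*\chi Z_jr|\le\frac12\sum_{p,\,p+j\in\Omega}\chi(p)\big(|r(p)|^2+|r(p+j)|^2\big)\le r^*\chi r-\frac h2\|r\|^2 .$$
Since $\tau\le1$, it follows that
$$\operatorname{Re}r^*\chi Pr\ge\frac h2\|r\|^2 .\tag{12}$$
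On the other hand, $\|\chi Z_j-Z_j\chi\|=O(h)$. So for $u=\chi r$, the vectors $u+Z_ju$ and $u+Z_j^Tu$ are also $O(h^{1/2})$. Hence
$$Lu=4u+O(h^{1/2}),\qquad \hat M^Tu=4\gamma u+O(h^{1/2}),$$
where $4\gamma=3-\tau(1+\psi)/2$ is real. This gives
$$u^*\hat Mv=\gamma u^*Lv+O(h^{1/2})=\gamma\,r^*\chi r+O(h^{1/2}).$$
Because $r^*\chi r$ is real, $\mu=O(h)$ and $\operatorname{Re}\mu=O(h^2)$, we obtain
$$\operatorname{Re}r^*\chi Pr=\operatorname{Re}(\mu\,u^*\hat Mv)=O(h^{3/2}).$$
This contradicts (12), and the first formula is proved. Applying it also with $\tau=0$ gives the second. □

The function $\kappa$ increases from $1$ to $4/(1-\psi)$ on $[0,1]$. For the five-point stencil $\psi=1/2$, so $\kappa(1)=8$.

## 5 The PGGS method beyond the critical parameter

In this section $\mathcal J=\{e_1,\dots,e_d\}$ and $w_j=1/d$. In place of (8) we assume
$$2I\preceq C\preceq(2+\nu h^2)I .\tag{13}$$
The function $\kappa$ keeps increasing past $\tau=1$. However, the entries of $P^{-1}$ that join opposite corners of the cube then grow exponentially, and we show that they dominate the trace of $K$.

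Let $G=L^{-1}$ and $\mathbf1=(1,\dots,1)$. For grid points $p,z$ put $\bar z=(m+1)\mathbf1-z$ and $\Pi(p)=p_1\cdots p_d$. Let $G_c=G(\mathbf1,\bar{\mathbf1})$ be the corner-to-corner entry.

**Lemma 7.** *Under (13) the following statements hold.*

(a) *$G_c$ is of exact order $h^{3d-2}$.*

(b) *$0\le G(p,\bar z)=O\big(G_c\Pi(p)\Pi(z)\big)$ if all coordinates of $p$ and $z$ are at most $(m+1)/4$.*

(c) *$G(p,\bar z)/G_c\to\Pi(p)\Pi(z)$ as $m\to\infty$, for fixed $p$ and $z$.*

*Proof.* Let $W=\operatorname{tridiag}(-1,2,-1)$ have order $m$, and put
$$\lambda_{j,i}=4\sin^2\frac{j\pi}{2i},\qquad \Lambda_i(\omega)=\prod_{j=1}^{i-1}\Big(1+\frac{\omega}{\lambda_{j,i}}\Big).$$
The leading minor of order $i-1$ of $W+\omega I$ is $i\Lambda_i(\omega)$. For $i,l\le(m+1)/4$, Cramer's rule gives
$$(W+\omega I)^{-1}_{i,\,m+1-l}=i\,l\,h\,\frac{\Lambda_i(\omega)\Lambda_l(\omega)}{\Lambda_{m+1}(\omega)} .$$
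Since $e^{-\theta W}\ge0$, we can write $(e^{-\theta W})_{i,\,m+1-l}=i\,l\,h^3\varphi_{il}(h^2\theta)$. Here $\varphi_{il}$ is a probability density on $[0,\infty)$ whose Laplace transform is $(\Lambda_i\Lambda_l/\Lambda_{m+1})(h^2\omega)$.

We have $\lambda_{j,i}\ge\lambda_{4j,m+1}$ and $\lambda_{j,l}\ge\lambda_{4j-1,m+1}$. On the imaginary axis, the factors of the numerator are therefore dominated in modulus by distinct factors of the denominator, and the first two factors of the denominator remain unused. As $\lambda_{2,m+1}\le4\pi^2h^2$, the Fourier transform of $\varphi_{il}$ is bounded by $(1+\xi^2/(16\pi^4))^{-1}$. Hence $\varphi_{il}\le2\pi^2$.

Let $G_\epsilon$ denote $G$ for $C=(2+\epsilon h^2)I$. Monotonicity of the inverses of M-matrices gives $0\le G_\nu\le G\le G_0$. Writing $G_\epsilon$ as the integral of a matrix exponential, we find
$$G_\epsilon(p,\bar z)=d\,h^{3d-2}\,\Pi(p)\Pi(z)\int_0^\infty e^{-d\epsilon\theta}\prod_{k=1}^d\varphi_{p_kz_k}(\theta)\,d\theta .$$
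The integral is at most $(2\pi^2)^{d-1}$. The mean of $\varphi_{11}$ is $\sum_jh^2/\lambda_{j,m+1}\le\pi^2/24<1/2$, so at least half of its mass lies in $[0,1]$. For $p=z=\mathbf1$ and $\epsilon=\nu$, Jensen's inequality then bounds the integral below by $2^{-d}e^{-d\nu}$. This proves (a) and (b).

By (b), every subsequence has a further subsequence along which $G(p,\bar z)/G_c$ converges for all $p,z\in\mathbb N^d$. The limit $u$ satisfies $u(\mathbf1,\mathbf1)=1$ and $u(p,z)=O(\Pi(p)\Pi(z))$. Since $LG=GL=I$ and $\|C-2I\|\to0$, it is discrete harmonic in each argument, with zero values on the coordinate hyperplanes.

Odd reflection extends $u(\cdot,z)$ to a harmonic function on $\mathbb Z^d$, which is a polynomial by Lemma 3. This polynomial is odd in each variable, hence divisible by $\Pi$. The quotient is bounded on $\mathbb N^d$, hence constant. The same applies to $u(p,\cdot)$. Thus $u(p,z)=\Pi(p)\Pi(z)$, and (c) follows. □

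**Theorem 4.** *Let (13) hold, let $\hat M$ be nonsingular, and let $\tau$ tend to a finite limit $\tau_0>1$ as $m\to\infty$. Then $T_\beta$ has an eigenvalue $\lambda$ with*
$$|1-\lambda|=O\big(m^{(9d-5)/2}\,\tau^{-dm}\big).$$
*If $d(m-1)$ is odd and $m$ is large enough, then $\rho(T_\beta)>1$.*

*Proof.* Put $e(p)=\sum_k(p_k-1)$. For a nonnegative multi-index $i$ with sum $|i|$, put $B(i)=d^{-|i|}|i|!/(i_1!\cdots i_d!)\le1$, and put $B(i)=0$ for other $i$. From $P^{-1}=\sum_k(-\tau U)^k$ we get
$$P^{-1}(p,\bar z)=(-\tau)^{d(m-1)-e(p)-e(z)}B(\bar z-p).$$
By Stirling's formula, $B_c=B((m-1)\mathbf1)$ is of exact order $m^{-(d-1)/2}$. The same formula shows that $B(\bar z-p)/B_c$ is bounded when all coordinates of $p$ and $z$ are at most $m/8$, and tends to $1$ for fixed $p,z$. Since $\operatorname{tr}K=\operatorname{tr}(P^{-1}\hat MG)$,
$$\frac{\operatorname{tr}K}{(-\tau)^{d(m-1)}B_cG_c}=\sum_{p,z\in\Omega}\Big(-\frac1\tau\Big)^{e(p)+e(z)}\,\frac{B(\bar z-p)}{B_c}\,\frac{(\hat MG)(\bar z,p)}{G_c}.\tag{14}$$

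We have $\|\hat MG\|=O(h^{-2})$. The terms in which some coordinate exceeds $m/8$ therefore contribute at most $\tau^{-m/8}$ times a power of $m$, which tends to zero. By Lemma 7(b), the other terms are $O\big(\tau^{-e(p)-e(z)}\Pi(p)\Pi(z+\mathbf1)\big)$, so dominated convergence applies. By Lemma 7(c), the last factor in (14) tends to
$$\Pi(p)\Big[2\Pi(z)-\frac1d\sum_l\Pi(z+e_l)-\frac{\tau_0}{d^2}\sum_{e_k\le e_l}\mathbb 1_{\{z_k\ge2\}}\Pi(z-e_k+e_l)\Big],$$
where the last sum has $d(d+1)/2$ terms.

Let $\theta=-1/\tau_0$ and $\Gamma=(1-\theta)^{-2d}$. Summation over $\mathbb N^d$ gives
$$\sum_z\theta^{e(z)}\Pi(z)=\Gamma,\qquad \sum_z\theta^{e(z)}\Pi(z+e_l)=(2-\theta)\Gamma,$$
$$\sum_{z_k\ge2}\theta^{e(z)}\Pi(z-e_k+e_l)=\theta(2-\theta)\Gamma .$$
Hence (14) tends to
$$\Gamma^2\Big[\theta+\frac{d+1}{2d}(2-\theta)\Big]=\Gamma^2\,\frac{2(d+1)+(d-1)\theta}{2d}>0 .$$
Thus, for large $m$, $\operatorname{tr}K$ has the sign $(-1)^{d(m-1)}$ and is of exact order $\tau^{dm}m^{-(7d-5)/2}$. Some eigenvalue of $K$ has modulus at least $m^{-d}|\operatorname{tr}K|$, which proves the first assertion. If the trace is negative, some eigenvalue of $K$ has negative real part, and (9) gives the second. □

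Together, Theorems 2–4 determine the best fixed parameter for the model problem.

**Corollary 1.** *Fix $d\ge2$, $c\ge1$ and $\beta\ge0$. Let (1) be the lexicographically ordered $(2d+1)$-point discretization of $-\Delta u+cu-|u|=f$ on the unit cube, with Dirichlet boundary conditions. In (ii) and (iii), let $b$ be any right-hand side whose solution has no zero component. The estimates are uniform in $b$.*

(i) *If $\beta\le2$, the PGGS method converges for every $b$ and every initial guess.*

(ii) *If $\beta\le2$, then*
$$\frac{R_\beta}{R_0}=\frac{2d(2+\beta)}{4d-(d+1)\beta}+O(h).$$
*The leading term is largest at $\beta=2$, where it equals $4d/(d-1)$.*

(iii) *If $\beta>2$, there is $\vartheta<1$ such that $R_\beta\le\vartheta^m$ for all large $m$ for which the sweep is well defined. In particular, $\limsup R_\beta/R_0\le0$. If in addition $d$ is odd and $m$ is even, the solution is an unstable fixed point.*

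*Proof.* Here $s=dh^{-2}$, $a=2s+c$, $\psi=1/d$ and $\tau=\beta/2+O(h^2)$. Part (i) is Theorem 2. With $c_\pm=(a\pm1)/s$, condition (13) holds and $\alpha\le c_+-2\cos\pi h=O(h^2)$. For $\beta\le2$, (7) supplies the remaining condition in (8). Parts (ii) and (iii) follow from Theorems 3 and 4. □

The right-hand sides excluded in (ii) and (iii) lie in a finite union of hyperplanes.

## 6 The numerical experiments revisited

We now consider Example 3 of [2] with reaction coefficient $-1$. The grid is $m\times m$ with $m$ even, and the convection coefficient $q$ is fixed. Put $Re=qh/2$ and assume $Re<1$. The matrix $A$ has diagonal entries $3$, lower neighbour entries $-(1+Re)$ and upper neighbour entries $-(1-Re)$. The right-hand side is $b=A\hat x-|\hat x|$, where $\hat x_i=(-1)^ii$.

Here $A-I$ is indefinite on fine grids, so Theorem 2 does not apply. The next lemma identifies the relevant solution, which is not $\hat x$.

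**Lemma 8.** *For all sufficiently large even $m$, this AVE has a strictly negative solution $x^*$. At every other solution without zero components, $\rho(T_0)\ge1$.*

*Proof.* The matrix $A_0=A+I$ is an irreducible nonsingular M-matrix. Let $\hat x_+=\max(\hat x,0)$. The vector $x^*=\hat x-2A_0^{-1}\hat x_+$ satisfies $A_0x^*=b$, so it solves (1) if it is negative. We have
$$\hat x(p)=(-1)^{p_1}\big(p_1+m(p_2-1)\big),$$
and negativity is clear for odd $p_1$.

For even $p_1$, take the $4\times4$ subgrid with corner $p$ that extends towards the centre of the grid. On its two even columns, $\hat x\ge(1-O(h))\hat x(p)$. The entries of $A_0^{-1}$ dominate those of the inverse of the corresponding principal submatrix. That submatrix tends to the five-point Laplacian as $m\to\infty$.

On a $3\times3$ grid, the five-point equation with source $1$ on the outer columns and $0$ on the middle column has a solution with corner values $1/2$. The remaining values are $5/8$, $3/8$ and $1/2$. By the maximum principle, enlarging the grid to $4\times4$ raises the value at the common corner to a fixed number greater than $1/2$. Hence $2(A_0^{-1}\hat x_+)(p)>\hat x(p)$ for large $m$, and $x^*<0$.

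Now let $y$ be a solution without zero components at which $\rho(T_0)<1$. The Gauss-Seidel splitting of $A-D(y)$ is regular, so $(A-D(y))^{-1}\ge0$ [12]. Since
$$(A-D(y))(x^*-y)=|x^*|-D(y)x^*\ge0,$$
we get $y\le x^*<0$. Thus $A_0y=b$, and $y=x^*$. □

A positive diagonal similarity commutes with the absolute value and with taking triangular parts, so it preserves both methods. The similarity with entries $((1+Re)/(1-Re))^{(p_1+p_2)/2}$ turns $A$ into the five-point stencil matrix with $a=3$ and $s=2\sqrt{1-Re^2}$. At $x^*$ we then have
$$C=\frac4sI=(2+O(h^2))I,\qquad \tau=\frac{\beta s}3\to\frac{2\beta}3 .$$
For $0\le\beta\le3/2$, Theorem 3 applies with $c_\pm=4/s$ and gives
$$\frac{R_\beta}{R_0}\to\frac{6+4\beta}{6-3\beta}.$$
For every fixed $\beta>3/2$, Theorem 4 applies. The asymptotically best fixed parameter is therefore $3/2$, with gain $8$. Table 1 lists the published counts; no new computations were made.

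**Table 1:** Iteration counts from [2, Table 4], with experimentally optimal $\beta$.

| $q$ | $m$ | $\beta$ | GGS | PGGS | Ratio |
|---|---|---|---|---|---|
| 1 | 20 | 1.6 | 637 | 55 | 11.58 |
| 1 | 40 | 1.5 | 2425 | 298 | 8.14 |
| 1 | 60 | 1.5 | 5367 | 666 | 8.06 |
| 1 | 80 | 1.5 | 9462 | 1178 | 8.03 |
| 1 | 100 | 1.5 | not reached in 10000 | 1834 | – |
| 10 | 20 | 1.8 | 198 | 46 | 4.30 |
| 10 | 40 | 1.7 | 777 | 62 | 12.53 |
| 10 | 60 | 1.6 | 1738 | 152 | 11.43 |
| 10 | 80 | 1.6 | 3080 | 279 | 11.04 |
| 10 | 100 | 1.5 | 4803 | 581 | 8.27 |

In both series the parameter decreases to $1.5$, and every available ratio at that value is within $4\%$ of $8$. Larger parameters can pay off on the coarser grids, which our asymptotic results do not exclude. We omit the runs with $q=100$, since there $Re>0.49$ on every tabulated grid.

## 7 Conclusion

For symmetric stencil matrices with $a-1\ge2s$, the PGGS method converges globally whenever $0\le\beta\le2$. For the model problem in dimension $d\ge2$, at solutions without zero components, the best fixed $\beta\ge0$ is the endpoint of this interval. It improves the asymptotic rate per sweep by the limiting factor $4d/(d-1)$, while every larger fixed parameter leads to exponential stagnation or instability. The analysis does not cover mesh-dependent parameters that approach the critical value from above. These parameters, and orderings other than the lexicographic one, remain to be studied.
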